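\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}
\let\epsilon=\varepsilon

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{assumptionA}{Assumption A}

\begin{document}

\title{Pathwise guessing in categorical time series\\ at a rate independent of the context length}
\author{Claude}
\date{Autonomous unpublished manuscript}
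\maketitle

\begin{abstract}
A sample from a stationary categorical time series is used to learn how to guess the symbols on one finite set of sites from the symbols on another. How many observed windows are needed to come within $\epsilon$ of the best guess? Chazottes, Gallo and Takahashi proved that order $K^2\Gamma^{-2}\epsilon^{-2}\log(1/\epsilon)$ windows suffice on any countable alphabet, where $K$ is the total number of sites and $\Gamma\in(0,1]$ measures the loss of memory.

Under the same assumption, we show that order $\Gamma^{-1}\epsilon^{-2}$ windows suffice, whatever the number and the position of the sites. With a margin $\delta$, the requirement becomes $\Gamma^{-1}(\epsilon\vee\delta)^{-2}\log(\e(\epsilon\vee\delta)/\epsilon)$. A minimax lower bound matches this expression up to a universal constant, already for next-symbol prediction.

The main tool is a Dvoretzky-Kiefer-Wolfowitz type inequality for all patterns but one, with constants that do not depend on the set of sites.
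\end{abstract}

\section{Introduction}

Guessing a hidden part of a categorical sequence from a visible part covers both forecasting and the filling of gaps. In current applications the alphabet is large, the visible context is long, and the data come from a single dependent trajectory. One would like to know which of these features make the task costly to learn.

Chazottes, Gallo and Takahashi \cite{CGT} showed that the size of the alphabet does not. They consider stationary processes on a countable alphabet whose loss of memory is measured by a number $\Gamma\in(0,1]$, and they guess the completion seen most often in the sample. By their main theorem \cite[Theorem 3.1]{CGT}, the excess risk is at most $\epsilon$ once the number of observed windows is of order
\begin{equation}\label{eq:old}
\frac{K^2}{\Gamma^2(\epsilon\vee\delta)^2}\,\log\frac{2\beta}{\epsilon}.
\end{equation}
Here $K$ is the number of visible and hidden sites, $\delta$ is a margin, and $\beta>\epsilon$ is the excess risk of the worst guess. Their lower bound is built from independent variables and does not decide whether the factor $K^2/\Gamma^2$ is needed.

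This factor comes from the bounded differences inequality of \cite{CGT23}. Inequalities of this kind, including \cite{KW} and the recent \cite{AD,CGT26}, pay for each of the $K$ windows that contain a given site. The exponential bounds for word counts in \cite{GL} also deteriorate with the length of the word. For single symbols, bounds linear in the sum of the mixing coefficients are classical \cite{Rio}, and sharp sup-norm estimates are available for independent samples \cite{CKL,KP}. Sk\'orski \cite{Sko} recently obtained bounds that are uniform in the word length, for contiguous words in binary Markov sources with bias below $3/10$. We know of no result uniform in the pattern under the sole condition $\Gamma>0$.

We prove that \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
\frac{1}{\Gamma(\epsilon\vee\delta)^2}\,\log\frac{\e(\epsilon\vee\delta)}{\epsilon},
\end{equation}
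and that \eqref{eq:new} is the best possible bound valid for all sets of sites. The logarithm in \eqref{eq:old} could already be improved by integrating the tail bound of \cite{CGT}. The substance of our result is the removal of $K^2$ and of one power of $\Gamma$. Our estimator is that of \cite{CGT} with one safeguard: if a single symbol fills almost all of the sample, we guess that symbol everywhere. Without the safeguard no bound independent of $K$ holds, although we improve \eqref{eq:old} for the original estimator too.

The proof uses the fact that a long pattern can be likely only if the process is nearly constant. We measure the length of a pattern by its capacity for the renewal process that dominates the disagreements in the coupling of Bressaud, Fern\'andez and Galves \cite{BFG}. A large capacity makes the count of a pattern sensitive to the past, but it also makes the pattern exponentially unlikely. Balancing the two effects gives a Bernstein inequality for each pattern. A fourth moment estimate then removes the cost of the union bound over patterns.

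Section \ref{sec:problem} describes the problem and the estimators. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:examples} and proved in Section \ref{sec:proofs}. The concentration inequalities are established in the appendices.

\section{The probabilistic guessing problem}\label{sec:problem}

\paragraph{Notation.}
The alphabet $\A$ is countable and has at least two symbols. The process $(X_t)_{t\in\Z}$ is stationary with law $\P$ on $\A^\Z$. We write $T$ for the left shift, $\F_t=\sigma(X_s:s\le t)$, $X_J=(X_s)_{s\in J}$ and $\llbracket i,j\rrbracket=[i,j]\cap\Z$. The constant pattern on $J$ with symbol $\sigma$ is denoted by $\sigma^J$. The letters $C$ and $c$ stand for positive \emph{universal} constants, which may change from line to line.

\paragraph{The problem.}
We follow \cite{CGT}. Fix disjoint finite subsets of $\Z$, the data set $D$ and the guess set $G\neq\emptyset$. Put $S=D\cup G$, translate so that $\min S=1$, and let
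\[
K=|S|,\qquad L=\max S,\qquad m=n-L+1 .
\]
We observe $X_1,\dots,X_n$ with $n\ge L$, so the sample contains the $m$ windows $S+i$, $0\le i<m$. For a pattern $w=(b,a)\in\A^D\times\A^G=\A^S$, let
\[
\pi(w)=\P(X_S=w),\qquad \hat\pi(w)=\frac1m\sum_{i=0}^{m-1}\1\{X_{S+i}=w\}.
\]
The \emph{gap} of the guess $a$ on the data $b$ is $\Delta(b,a)=\max_{a'}\pi(b,a')-\pi(b,a)$. An estimator is a map $f:\A^D\to\A^G$ that depends on the sample. The excess risk of \cite{CGT}, computed on an independent copy of the process, equals
\[
R(f)=\sup_{b\in\A^D}\E\,\Delta(b,f(b)).
\]
We shall control the random loss $\ell(f)=\sup_b\Delta(b,f(b))$. This is stronger, since $R(f)\le\E\,\ell(f)$.

\paragraph{The estimators.}
\begin{defn}
The estimator $\hat f$ of \cite{CGT} takes for $\hat f(b)$ a maximizer of $a\mapsto\hat\pi(b,a)$, with ties broken by any fixed rule.

For $0<\eta\le1/4$, the \emph{safeguarded estimator} $\tilde f_\eta$ is defined as follows. If some symbol $\sigma$ occurs more than $(1-\eta)n$ times in the sample, then $\tilde f_\eta(b)=\sigma^G$ for all $b$. Otherwise $\tilde f_\eta=\hat f$.
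\end{defn}

\section{Assumption and statement of the results}\label{sec:results}

Let $p(\cdot\,|\,\omega)$ be a regular version of the law of $X_0$ given the past $(X_t)_{t<0}=\omega$. For $j\ge0$, put
\[
v_j=\sup\Big\{\tfrac12\sum_{a\in\A}|p(a|\omega)-p(a|\omega')| : \omega_t=\omega'_t\text{ for }-j\le t\le-1\Big\}.
\]
Our only hypothesis is that of \cite{CGT}. It is in force throughout the paper.

\begin{assumptionA}
$\Gamma=\Gamma(\P):=\prod_{j\ge0}(1-v_j)>0$.
\end{assumptionA}

As in \cite{CGT}, the margin and the largest gap are
\[
\delta=\inf_{b}\,\inf\{\Delta(b,a):a\in\A^G,\ \Delta(b,a)>0\},\qquad \beta=\sup_{b,a}\Delta(b,a),
\]
where the infimum of the empty set is $0$. Thus $\ell(f)\in\{0\}\cup[\delta,\beta]$ for every $f$. Let $o$ be a most likely value of $X_0$, and put
\[
\rho=\P(X_0\ne o),\qquad r=\rho\vee\frac1K .
\]
By stationarity,
\begin{equation}\label{eq:nonconstant}
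\pi(w)\le\rho\quad\text{for every } w\ne o^S .
\end{equation}
Taking $b\neq o^D$ shows that $\delta\le\rho$ whenever $D\ne\emptyset$.

We begin with deviation bounds for the loss.

\begin{prop}\label{prop:tails}
For all $x>0$,
\begin{equation}\label{eq:tail1}
\P\big(\ell(\hat f)\ge x\big)\le C\exp\big(-c\,\Gamma m\,x\,(x\wedge r)\big).
\end{equation}
For all $0<\eta\le1/4$ and $x\ge4\eta$,
\begin{equation}\label{eq:tail2}
\P\big(\ell(\tilde f_\eta)\ge x\big)\le C\exp\big(-c\,\Gamma m\,x\,(x\wedge(\eta\vee\rho))\big).
\end{equation}
\end{prop}

Our main result is the following.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $\A$, $D$, $G$ and all $\P$ satisfying Assumption A. Let $0<\epsilon\le1$ and $\bar\epsilon=\epsilon\vee\delta$.
\begin{enumerate}
\item[(i)] Let $\eta=\epsilon/8$ if $D\ne\emptyset$, and $\eta=\bar\epsilon/8$ if $D=\emptyset$. If
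\begin{equation}\label{eq:samplesize}
n\ge\frac{C}{\Gamma\,\bar\epsilon^{\,2}}\log\frac{\e\bar\epsilon}{\epsilon}+L-1,
\end{equation}
then $R(\tilde f_\eta)\le\E\,\ell(\tilde f_\eta)\le\epsilon\wedge\beta$.
\item[(ii)] If
\[
n\ge\frac{C}{\Gamma\,\bar\epsilon\,(\bar\epsilon\wedge r)}\log\frac{\e\bar\epsilon}{\epsilon}+L-1,
\]
then $R(\hat f)\le\E\,\ell(\hat f)\le\epsilon\wedge\beta$.
\end{enumerate}
\end{thm}

When $D\ne\emptyset$, the estimator in (i) depends only on the target accuracy. The condition in (ii) reduces to \eqref{eq:samplesize} if $K\le1/\bar\epsilon$ or $\rho\ge\bar\epsilon$. In all cases $\bar\epsilon\wedge r\ge\bar\epsilon/K$, so (ii) improves \eqref{eq:old} by a factor of order at least $K/\Gamma$ for the same estimator.

In terms of rates, we obtain the following.

\begin{coro}\label{coro:rates}
If $\Gamma\ge\gamma>0$ and $\eta=\frac14\wedge(\gamma m)^{-1/2}$, then
\begin{equation}\label{eq:rates}
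R(\tilde f_\eta)\le\frac{C}{\sqrt{\gamma m}},\qquad R(\hat f)\le\frac{C}{\sqrt{\Gamma m}}+\frac{C}{r\,\Gamma m}.
\end{equation}
If $D\ne\emptyset$ and $\Gamma m\delta^2\ge1$, then
\begin{equation}\label{eq:ratemargin}
R(\hat f)\le C\delta\exp(-c\,\Gamma m\delta^2).
\end{equation}
Finally, with $q=\max_w\pi(w)$,
\begin{equation}\label{eq:ratelocal}
R(\hat f)\le C\sqrt{\frac{q\log(\e/q)}{r\,\Gamma m}}.
\end{equation}
\end{coro}

We turn to optimality. For $0<\gamma\le1$ and $\delta_0\ge0$, let $\mathcal P(\gamma,\delta_0)$ be the set of stationary laws with $\Gamma\ge\gamma$ and $\delta\ge\delta_0$. The minimax risk is
\[
R_n^*(\gamma,\delta_0)=\inf_f\sup_{\P\in\mathcal P(\gamma,\delta_0)}R(f;\P).
\]

\begin{thm}\label{thm:lower}
Let $0<\gamma\le1$ and $n\ge L$.
\begin{enumerate}
\item[(i)] If $|\A|=3$, $D=\{1\}$, $G=\{2\}$ and $0<\delta_0\le1/25$, then
\[
R_n^*(\gamma,\delta_0)\ge\frac{\delta_0}{4\e}\exp(-2500\,\gamma n\delta_0^2).
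\]
\item[(ii)] If $|\A|\ge3$, then $R_n^*(\gamma,0)\ge c_K(1+\gamma n)^{-1/2}$ for all $D$ and $G$, where $c_K>0$ depends only on $K$.
\item[(iii)] If moreover $D$ and $G$ are nonempty intervals with $\min G-\max D\ge3/\gamma$ and $K\le1/(100\gamma)$, then $c_K$ can be replaced by a universal constant.
\end{enumerate}
\end{thm}

In the setting of (i), suppose that $R_n^*(\gamma,\delta_0)\le\epsilon$, where $\delta_0\ge0$ and $y:=\epsilon\vee\delta_0\le1/750$. Applying (i) to the smaller class $\mathcal P(\gamma,30y)$ gives $n\ge c\gamma^{-1}y^{-2}\log(\e y/\epsilon)$. So \eqref{eq:samplesize} is sharp simultaneously in the accuracy, the margin and the memory, including the logarithm.

By (ii) and \eqref{eq:rates}, for $|\A|\ge3$ and every fixed pair $(D,G)$, the risk $R_n^*(\gamma,0)$ has order $(1+\gamma n)^{-1/2}$ when $n\ge2L$. By (iii), no factor tending to zero with $K$ alone can be inserted in the upper bound. For particular geometries, or when $K$ is much larger than $1/\gamma$, the best constant may still decrease with $K$. We do not determine it.

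\section{Examples}\label{sec:examples}

\paragraph{Independent random variables.}
Here $\Gamma=1$, so $C\epsilon^{-2}$ windows suffice for the safeguarded estimator, however much they overlap.

The safeguard is needed even in this case. Let $\A=\{0,1\}$, $K\ge4$, $\P(X_0=1)=1/K$, $D=\{1\}$, $G=\llbracket2,K\rrbracket$ and $m\le K/2$. With probability at least $\frac34(1-\e^{-1/2})>\frac14$, we have $X_1=0$ and there is a $1$ in $\llbracket m+1,K\rrbracket$. This interval lies in $G+i$ for all $0\le i<m$, so $\hat\pi(0,0^G)=0<\hat\pi(0,X_G)$ and $\hat f(0)\ne0^G$. The gap of such a guess is at least $(1-1/K)^{K-1}(1-2/K)\ge1/(2\e)$. Hence $R(\hat f)\ge1/(8\e)$ for all $m\le K/2$.

\paragraph{Markov chains.}
For a chain with Dobrushin coefficient $d<1$ we have $\Gamma=1-d$. Thus $C(1-d)^{-1}\epsilon^{-2}$ windows suffice for any prediction or interpolation task. The processes used for Theorem \ref{thm:lower}(iii) are Markov chains, so the power of $1-d$ is optimal within this class.

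\paragraph{Nondegenerate kernels and Gibbs measures.}
Suppose that $\bar p=\sup_{a,\omega}p(a|\omega)<1$. This holds, together with Assumption A, for the Gibbs measures of \cite[Proposition 4.1]{CGT}. Then $r\ge1-\bar p$, so the original estimator achieves \eqref{eq:samplesize} whenever $\bar\epsilon\le1-\bar p$. Moreover $\max_w\pi(w)\le\bar p^{\,K}$, and \eqref{eq:ratelocal} gives a bound of order $\sqrt{K\bar p^{\,K}/(\Gamma m)}$ for fixed $\bar p$. The decay in $K$ and the decay in $m$ therefore multiply, whereas \cite{CGT} takes the minimum of two separate bounds.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:tails}}

We may assume $x\le1$. By Theorem \ref{thm:DKW}, outside an event whose probability is bounded as in \eqref{eq:tail1},
\begin{equation}\label{eq:good}
\sup_{w\ne o^S}|\hat\pi(w)-\pi(w)|\le x/4 .
\end{equation}
For the remaining pattern, put $\pi_0=\pi(o^S)$. Proposition \ref{prop:bernstein} gives
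\[
\P\big(|\hat\pi(o^S)-\pi_0|>y\big)\le2\exp\Big(-\frac{c\,\Gamma m\,r\,y^2}{\pi_0+y}\Big).
\]

If $\pi_0\le2(\rho+x)$, take $y=x/4$. The resulting probability is bounded as in \eqref{eq:tail1}, because $rx/(r+x)\ge(x\wedge r)/2$. Outside the two exceptional events all frequencies are accurate to within $x/4$, so $\ell(\hat f)\le x/2$.

If $\pi_0>2(\rho+x)$, take $y=\pi_0/2$. Except with probability $2\exp(-c\Gamma mrx)$, we have $\hat\pi(o^S)>\rho+x$. By \eqref{eq:nonconstant} and \eqref{eq:good}, $\hat f(o^D)=o^G$, and this guess has gap zero. For $b\ne o^D$, \eqref{eq:good} bounds the gap of $\hat f(b)$ by $x/2$. This proves \eqref{eq:tail1}.

We now prove \eqref{eq:tail2}. Every symbol other than $o$ has probability at most $1/2$. By Theorem \ref{thm:DKW} with $S=\{1\}$, the probability that one of them triggers the safeguard is at most $C\e^{-c\Gamma n}$, and we discard this event. The symbol $o$ triggers it exactly when $\Lambda:=\sum_{t=1}^n\1\{X_t\ne o\}<n\eta$. In that case the loss is at most $\rho$, by \eqref{eq:nonconstant}. There are three cases.
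\begin{itemize}
\item If $\rho\le\eta/4$, then $\P(\Lambda\ge n\eta)\le\e^{-\Gamma n\eta/128}$ by Lemma \ref{lem:linear}. On the complement, the loss is at most $\rho<x$.
\item If $\eta/4<\rho<4\eta$, the constant guess has loss less than $x$. So $\ell(\tilde f_\eta)\ge x$ implies $\ell(\hat f)\ge x$, and we apply \eqref{eq:tail1} with $r\ge(\eta\vee\rho)/4$.
\item If $\rho\ge4\eta$, then $\P(\Lambda<n\eta)\le\e^{-\Gamma n\rho/64}$ by Lemma \ref{lem:linear}. On the complement $\tilde f_\eta=\hat f$, and we apply \eqref{eq:tail1} with $r\ge\eta\vee\rho$.
\end{itemize}
Since $n\ge m$ and $x\le1$, each case gives \eqref{eq:tail2}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

In case (i), let $\ell=\ell(\tilde f_\eta)$ and $y=\bar\epsilon$. We have $4\eta\le\bar\epsilon/2$. We also have $\eta\vee\rho\ge\bar\epsilon/8$, because $\delta\le\rho$ when $D\neq\emptyset$. In case (ii), let $\ell=\ell(\hat f)$ and $y=\bar\epsilon\wedge r$. In both cases Proposition \ref{prop:tails} gives $\P(\ell\ge x)\le C\e^{-c\Gamma mxy}$ for $x\ge\bar\epsilon/2$. Integrating,
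\begin{equation}\label{eq:integrated}
\E\big[\ell\,\1\{\ell\ge\bar\epsilon/2\}\big]\le C\Big(\bar\epsilon+\frac1{\Gamma my}\Big)\e^{-c\Gamma m\bar\epsilon y}.
\end{equation}
This is at most $\epsilon/2$ when $\Gamma m\bar\epsilon y$ exceeds a large enough universal multiple of $\log(\e\bar\epsilon/\epsilon)$.

On the event $\{\ell<\bar\epsilon/2\}$ we have $\ell\le\epsilon/2$. Indeed, either $\bar\epsilon=\epsilon$, or $\bar\epsilon=\delta$ and then $\ell=0$. Hence $\E\ell\le\epsilon$. The bound $\ell\le\beta$ always holds. \qed

\subsection{Proof of Corollary \ref{coro:rates}}

The first bound in \eqref{eq:rates} is trivial if $\gamma m<16$. Otherwise $\eta=(\gamma m)^{-1/2}$, and \eqref{eq:tail2} gives $\E\ell(\tilde f_\eta)\le4\eta+C/(\gamma m\eta)$. The second bound follows by integrating \eqref{eq:tail1}. For \eqref{eq:ratemargin}, use \eqref{eq:integrated} for $\hat f$ with $\bar\epsilon=y=\delta$.

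Finally, $\ell(\hat f)\le q\wedge2\sup_w|\hat\pi(w)-\pi(w)|$. For $x\le q$, \eqref{eq:union} below gives $\P(\ell(\hat f)>x)\le1\wedge Cq^{-1}\exp(-c\Gamma mrx^2/q)$. Integration yields \eqref{eq:ratelocal}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method. Name three of the symbols $0,+,-$, and let $0<\theta\le1/2$. We build two laws $\P_+$ and $\P_-$ from a random skeleton, whose law is the same for both, and independent signs of mean $\theta$ and $-\theta$ respectively. The sample involves $N$ signs, where $N$ depends only on the skeleton. By data processing, the Kullback-Leibler divergence between the two laws of the sample satisfies
\[
\mathrm{KL}\le\E N\cdot\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2\,\E N .
\]
Suppose that, on the data $0^D$, every guess other than $\pm^G$ has gap at least $g$ under $\P_\pm$. The two error probabilities of any test sum to at least $\frac12\e^{-\mathrm{KL}}$, by the Bretagnolle-Huber inequality \cite[Lemma 2.6]{Tsy}. So every estimator satisfies
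\begin{equation}\label{eq:lecam}
R(f;\P_+)\vee R(f;\P_-)\ge\frac g4\exp(-4\theta^2\,\E N).
\end{equation}
By symmetry, it is enough to estimate the gaps under $\P_+$.

\paragraph{Parts (i) and (ii).}
Let $z=1/(1+2^{|G|+1})$, and let $k\ge0$ be the largest integer with $z^k\ge\gamma$. Each site independently receives the symbol $0$ with probability $z$. A nonzero site starts a new cluster if the $k$ preceding sites are all $0$. Otherwise it joins the cluster of the previous nonzero site. Each cluster receives one sign.

The result is a stationary chain of order $k$ with $p(0|\cdot)=z$. Hence $v_j\le1-z$ for $j<k$ and $v_j=0$ for $j\ge k$, which gives $\Gamma\ge z^k\ge\gamma$. Moreover,
\[
\E N\le1+n(1-z)z^k\le1+2^{|G|+1}\gamma n .
\]
Put $\varpi=z^{|D|}((1-z)/2)^{|G|}$. Under $\P_+$ we have $\pi(0^D,+^G)\ge\varpi$. If $a\notin\{+,-\}^G$, then $\pi(0^D,a)\le z^{|D|+1}(1-z)^{|G|-1}=\varpi/2$. If $a\in\{+,-\}^G$ and $a\ne+^G$, conditioning on the clusters gives $\pi(0^D,a)\le\frac{1-\theta}{1+\theta}\pi(0^D,+^G)$. So we may take $g=\theta\varpi$. Choosing $\theta=\frac12(1+2^{|G|+1}\gamma n)^{-1/2}$ in \eqref{eq:lecam} proves (ii).

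In the setting of (i), $z=1/5$ and $\varpi=2/25$. Take $\theta=25\delta_0/2$, so that $g=\delta_0$. It remains to check the margin on the data $b\in\{+,-\}$, each of which has probability at least $1/5$. The law of $X_2$ given $X_1=b$ has masses $\frac45,\frac15,0$ if $k\ge1$, and $\frac25(1+\theta),\frac25(1-\theta),\frac15$ if $k=0$. The largest mass exceeds the others by at least $2\theta/5$. So the margin is at least $2\theta/25=\delta_0$. Since $4\theta^2(1+4\gamma n)\le1+2500\gamma n\delta_0^2$, part (i) follows.

\paragraph{Part (iii).}
Consider the stationary Markov chain that keeps its value with probability $1-\gamma$ and is refreshed otherwise. A refreshed value is $0$ with probability $1/5$ and a new sign with probability $4/5$. Then $\Gamma\ge\gamma$ and $\E N\le1+\gamma n$.

Since $K\gamma\le0.01$, we have $\P_+(X_D=0^D)\ge0.19$. Condition on this event. A refreshment occurs in $(\max D,\min G]$ with probability at least $1-\e^{-3}>0.95$. So $+^G$ has conditional probability at least $0.95\cdot0.4\cdot0.99>0.37$. That of $0^G$ is at most $0.25$, and that of a nonconstant pattern is at most $0.01$. That of $-^G$ is at most $\frac{1-\theta}{1+\theta}$ times that of $+^G$. So we may take $g=\theta/25$, and we conclude from \eqref{eq:lecam} with $\theta=\frac12(1+\gamma n)^{-1/2}$. \qed

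\appendix

\section{A lemma on adapted sums}

The next lemma corrects a sum by the conditional expectation of its future increments. This device goes back to Gordin \cite{Gor}. Part (b) is a variant of the moment inequalities in \cite{DD,Rio}.

\begin{lem}\label{lem:adapted}
Let $(Y_t)_{0\le t\le N}$ be bounded and adapted to a filtration $(\F_t)$, with $Y_0=0$ and $\E Y_N=0$. Put
\[
Z_t=Y_t-Y_{t-1},\quad\Psi_t=\E[Y_N-Y_t\,|\,\F_t],\quad B_t=|Z_t|\vee|\Psi_t|,\quad V=\sum_{t=1}^N|Z_t| .
\]
\begin{enumerate}
\item[(a)] If $B_t\le B$ for all $t\ge1$, where $B>0$ is a constant, then
\[
\E\exp(\lambda Y_N-4\lambda^2BV)\le1\quad\text{for }|\lambda|\le1/(4B).
\]
\item[(b)] In all cases, $\E Y_N^4\le C\,\E\big[V\sum_{t=1}^N|Z_t|B_t^2\big]$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\E[Z_t+\Psi_t\,|\,\F_{t-1}]=\Psi_{t-1}$, $\Psi_N=0$ and $\E\Psi_0=0$.

(a) Let $\Pi_t=\prod_{s=1}^t(1+\lambda\Psi_s+\lambda Z_s)/(1+\lambda\Psi_s)$. Then $\Pi_t(1+\lambda\Psi_t)=\Pi_{t-1}(1+\lambda\Psi_t+\lambda Z_t)$ is a martingale, so $\E\Pi_N=1$. By the mean value theorem, the logarithm of the factor with index $s$ equals $\lambda Z_s/(1+y)$ for some $|y|\le2|\lambda|B\le1/2$. It is therefore at least $\lambda Z_s-4\lambda^2B|Z_s|$.

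(b) The process $Y_t^4+4Y_t^3\Psi_t$ starts at $0$ and ends at $Y_N^4$. Its increment is the centered term $4Y_{t-1}^3(Z_t+\Psi_t-\Psi_{t-1})$ plus
\[
\big(Y_t^4-Y_{t-1}^4-4Y_{t-1}^3Z_t\big)+4\big(Y_t^3-Y_{t-1}^3\big)\Psi_t\le18\,y_t^2|Z_t|B_t,
\]
where $y_t=|Y_{t-1}|\vee|Y_t|$. Let $H=\max_t|\E[Y_N|\F_t]|$. We have $y_t\le V$ and $y_t\le H+2B_t$. Hence $y_t^2\le y_tH+2VB_t$, which implies $y_t^2\le H^2+4VB_t$.

Put $\Theta=V\sum_t|Z_t|B_t^2$. By the Cauchy-Schwarz inequality, $\sum_t|Z_t|B_t\le\Theta^{1/2}$. Using Doob's inequality $\|H\|_4\le\frac43\|Y_N\|_4$, we get
\[
\E Y_N^4\le18\,\E[H^2\Theta^{1/2}]+72\,\E\Theta\le32\,(\E Y_N^4)^{1/2}(\E\Theta)^{1/2}+72\,\E\Theta .
\]
This proves (b).
\end{proof}

\section{Coupling and capacity}

From now on we write $\tau=1/\Gamma$.

\paragraph{The renewal sets.}
Let $(U_t)_{t\in\Z}$ be independent and uniform on $(0,1)$ under a probability $\bP$. For $j\in\Z$, define
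\[
H^j_j=0,\qquad H^j_t=(H^j_{t-1}+1)\,\1\{U_t>v_{H^j_{t-1}}\}\quad(t>j),
\]
and let $\cR_j=\{t\ge j:H_t^j=0\}$. This is a renewal set, and each renewal is the last one with probability $\Gamma$. So the numbers $u_k=\bP(k\in\cR_0)$ satisfy $u_0=1$, $u_k=0$ for $k<0$, and $\sum_ku_k=\tau$.

Since $(v_h)$ is nonincreasing, the update $h\mapsto(h+1)\1\{U_t>v_h\}$ is nondecreasing. Hence
\begin{equation}\label{eq:nested}
\cR_j\setminus\{j\}\subset\cR_{j+1},
\end{equation}
and $(u_k)_{k\ge0}$ is nonincreasing.

\paragraph{The coupling.}
We recall the construction of \cite{BFG}, also used in \cite{CGT23}. For a past $\omega=(\omega_t)_{t\le j}$, let $\P^\omega$ be the law of the process that equals $\omega$ up to time $j$ and then evolves according to $p$.

Given two such pasts, build $X\sim\P^\omega$ and $X'\sim\P^{\omega'}$ as follows. At time $t>j$, let $d_t$ be the total variation distance between their two transition laws. If $U_t>d_t$, draw a common symbol from the normalized minimum of these laws. Otherwise draw from the normalized remainders. The draws use additional independent randomness. By induction, $X$ and $X'$ agree on the $H^j_{t-1}$ sites preceding $t$, so $d_t\le v_{H^j_{t-1}}$. Thus
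\begin{equation}\label{eq:coupling}
\{t\ge j:X_t\ne X'_t\}\subset\cR_j .
\end{equation}
Let $\G_t$ be generated by all the randomness used up to time $t$. Given $\G_t$, the law of $X$ is $\P^{(X_s)_{s\le t}}$. By \eqref{eq:coupling}, for $I\subset\A$ and $t\ge j$,
\begin{equation}\label{eq:onesite}
|\P^\omega(X_t\in I)-\P^{\omega'}(X_t\in I)|\le u_{t-j}.
\end{equation}
Here $\P^{\omega'}$ may be replaced by any mixture of such laws, in particular by $\P$.

\paragraph{Capacity.}
We use the classical notion of capacity for a transient walk \cite{Spi}. For a finite set $J\subset\Z$ and $s\in J$, put
\[
h_J(j)=\bP(\cR_j\cap J\ne\emptyset),\quad e_J(s)=\bP(\cR_s\cap J=\{s\}),\quad\capa(J)=\sum_{s\in J}e_J(s).
\]
Decomposing according to the last visit to $J$ gives
\begin{equation}\label{eq:lastexit}
h_J(j)=\sum_{s\in J}u_{s-j}\,e_J(s),\qquad\sum_{j\in\Z}h_J(j)=\tau\capa(J).
\end{equation}
The second identity shows that capacity is monotone and subadditive. A single site has capacity $1$.

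\begin{lem}\label{lem:geometry}
Let $J$ be finite and nonempty.
\begin{enumerate}
\item[(a)] The positive parts of the increments $h_J(j+1)-h_J(j)$ sum to at most $\capa(J)$, and so do the negative parts.
\item[(b)] The set $J$ is covered by at most $2\capa(J)$ intervals of $\lceil2\tau\rceil$ sites.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:nested}, $h_J(j)-h_J(j+1)$ is at most $e_J(j)$ for $j\in J$, and at most $0$ otherwise. This bounds the negative parts. The two sums are equal because $h_J$ tends to zero at $\pm\infty$.

(b) Let $d=\lceil2\tau\rceil$. Cover $J$ greedily from the left by intervals of $d$ sites, and let $J'\subset J$ be the set of their left endpoints. These points are at least $d$ apart. For $s\in J'$, monotonicity of $u$ gives $1-e_{J'}(s)\le\sum_{k\ge1}u_{kd}\le\tau/d\le1/2$. Hence $|J'|\le2\capa(J')\le2\capa(J)$.
\end{proof}

\begin{lem}\label{lem:linear}
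Let $J\subset(j,\infty)$ be finite. Let $\Q$ be $\P$ or $\P^\omega$, where $\omega$ is a past up to time $j$. Let $\Lambda=\sum_{s\in J}a_s\1\{X_s\in I_s\}$, with $a_s\in[0,1]$ and $I_s\subset\A$, and let $\mu=\E_\Q\Lambda$. Suppose that $\sum_{s\in J}a_su_{s-t}\le B$ for all $t$, which always holds with $B=\tau$. Then, for $y\ge0$,
\[
\Q(\Lambda\ge2\mu+y)\le\e^{-y/(64B)},\qquad\Q(\Lambda\le\mu/4)\le\e^{-\mu/(64B)}.
\]
Moreover, for every $w\in\A^J$,
\begin{equation}\label{eq:capbound}
\Q(X_J=w)\le2\exp\big(-\rho\capa(J)/64\big).
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:adapted}(a) to the centered partial sums of $\Lambda$, starting at time $j$. We have $B_t\le B$ by \eqref{eq:onesite}, and $V\le\Lambda+\mu$. The choices $\lambda=\pm1/(16B)$ give
\[
\E_\Q\,\e^{(3\Lambda-5\mu)/(64B)}\le1,\qquad\E_\Q\,\e^{(3\mu-5\Lambda)/(64B)}\le1 .
\]
Markov's inequality yields the two tail bounds.

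For \eqref{eq:capbound}, take $a_s=e_J(s)$ and $I_s=\A\setminus\{w_s\}$. By \eqref{eq:lastexit} we may take $B=1$. Since $\P(X_s\ne w_s)\ge\rho$, \eqref{eq:onesite} gives $\mu\ge\sum_se_J(s)(\rho-u_{s-j})\ge\rho\capa(J)-1$. Finally, $X_J=w$ implies $\Lambda=0$.
\end{proof}

\paragraph{Influence of the past on a pattern.}
Write $S=\{s_1<\dots<s_K\}$ and $S_k=\{s_1,\dots,s_k\}$. Put $\kappa_k=\capa(S_k)$, $\kappa_0=0$ and $\kappa=\kappa_K$. Then $0\le\kappa_k-\kappa_{k-1}\le1$ and $1\le\kappa\le K$.

Given $w\in\A^S$, let $A^{<j}$ and $A^{\ge j}$ be the events that $X$ agrees with $w$ on $S\cap(-\infty,j)$ and on $S\cap[j,\infty)$ respectively. Define
\[
\phi_j(w)=\sup_{\omega,\omega'}\big(\P^\omega(A^{\ge j})-\P^{\omega'}(A^{\ge j})\big),
\]
where the supremum is over pasts up to time $j$ included. The next lemma is the step at which the size of $S$ drops out.

\begin{lem}\label{lem:influence}
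Let $W=256\,\tau/r$ and $w\in\A^S$.
\begin{enumerate}
\item[(a)] $\sum_{j\in\Z}\phi_j(w)\le W$.
\item[(b)] If $s\in S$ and $w_s\ne o$, then $\sum_{j\le s}\phi_j(w)\le\tau(1+\rho\kappa)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:coupling},
\begin{equation}\label{eq:influence}
\P^\omega(A^{\ge j})-\P^{\omega'}(A^{\ge j})\le\bP\big(\cR_j\cap S\ne\emptyset,\ X\in A^{\ge j}\big).
\end{equation}

(a) First, $\phi_j\le h_S(j)$, so $\sum_j\phi_j\le\tau K$. Now suppose $\rho>0$. The event that $s_k$ is the first point of $\cR_j$ in $S$ belongs to $\G_{s_k}$ and has probability $h_{S_k}(j)-h_{S_{k-1}}(j)$. Given this event, $X$ agrees with $w$ on $S\setminus S_k$ with probability at most $2\e^{-\rho(\kappa-\kappa_k)/64}$, by \eqref{eq:capbound} and subadditivity. Summing over $j$ with \eqref{eq:lastexit}, we obtain
\[
\sum_j\phi_j\le2\tau\sum_{k=1}^K(\kappa_k-\kappa_{k-1})\,\e^{-\rho(\kappa-\kappa_k)/64}\le2\e^{1/64}\tau\int_0^\kappa\e^{-\rho(\kappa-y)/64}\,dy\le\frac{256\,\tau}{\rho}.
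\]

(b) Fix $j\le s$. The right side of \eqref{eq:influence} is at most $\bP(\cR_j\cap S\ne\emptyset,\,X_s\ne o)$. Since the updates are monotone, there is a threshold $d\in\{0,1,\dots,\infty\}$, depending only on $(U_t)_{t>s}$, such that $\cR_j$ meets $S\cap(s,\infty)$ if and only if $H_s^j<d$. The latter condition means that $\cR_j$ meets $(s-d,s]$. Therefore $\cR_j$ meets $S$ if and only if it meets
\[
J=\big(S\cup(s-d,s]\big)\cap\llbracket j,s\rrbracket .
\]
This random set contains $s$ and is independent of $\G_s$.

Condition on $J$, and let $\zeta$ be the first point of $\cR_j$ in $J$. By \eqref{eq:onesite} and the renewal property,
\[
\bP(\zeta<\infty,\,X_s\ne o)\le\sum_{t\in J}\bP(\zeta=t)(\rho+u_{s-t})=\rho\,\bP(\zeta<\infty)+u_{s-j}.
\]
Averaging over $J$ gives $\phi_j\le\rho\,h_S(j)+u_{s-j}$. It remains to sum over $j\le s$.
\end{proof}

\section{Dvoretzky-Kiefer-Wolfowitz type inequality}

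In this appendix $S$ is any finite set with $\min S=1$, $m\ge1$ is arbitrary, and $n=m+\max S-1$. We keep the notation $r=\rho\vee|S|^{-1}$ and $W=256\,\tau/r$.

\begin{thm}\label{thm:DKW}
For all $x>0$,
\[
\P\Big(\sup_{w\ne o^S}|\hat\pi(w)-\pi(w)|>x\Big)\le C\exp\big(-c\,\Gamma m\,x\,(x\wedge r)\big).
\]
\end{thm}

Patterns of probability zero almost surely never occur, so we ignore them. Fix $w$ with $\pi(w)>0$. For $0\le k\le K$, let $A_k$ be the event that $X$ agrees with $w$ on $S_k$, and put
\[
\alpha_k=\P(A_k),\qquad F_k=\sum_{i=0}^{m-1}\1_{A_k}\circ T^i,\qquad\bar F_k=F_k-m\alpha_k .
\]
We follow each window through the martingale that sees only the sites of that window:
\[
M_j=\P\big(A_K\,\big|\,X_{S\cap(-\infty,j]}\big)=\1_{A_k}\frac{\alpha_K}{\alpha_k},\qquad\text{where }k=|S\cap(-\infty,j]| .
\]
Its path is nondecreasing until it possibly drops to zero, where it stays. Its total variation is thus at most twice its maximum. Define
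\[
Y_t(w)=\sum_{i=0}^{m-1}\big(M_{t-i}\circ T^i-\pi(w)\big),\qquad0\le t\le n .
\]
This process is adapted to $(\F_t)$, with $Y_0(w)=0$ and $Y_n(w)=m(\hat\pi(w)-\pi(w))$.

We have $\P(A_K|\F_j)=\1_{A^{<j}}\,\P^{(X_s)_{s\le j}}(A^{\ge j})$, and the last factor takes its values in an interval of length $\phi_j(w)$. Both $M_j$ and $M_{j-1}$ are conditional expectations of $\P(A_K|\F_j)$ given $\sigma$-algebras that contain $A^{<j}$. Hence
\[
|\P(A_K|\F_j)-M_j|\vee|M_j-M_{j-1}|\le\phi_j(w)\1_{A^{<j}}\quad\text{a.s.}
\]
In the notation of Lemma \ref{lem:adapted}, the process $Y_t(w)$ therefore satisfies
\begin{equation}\label{eq:envelope}
B_t\le\sum_{i=0}^{m-1}\phi_{t-i}(w)\,\1_{A^{<t-i}}\circ T^i\le W .
\end{equation}
The bound $B_t\le W$ also holds for the process built from a prefix $w_{S_k}$ with the same $m$, because $\rho\vee k^{-1}\ge r$.

\begin{prop}\label{prop:bernstein}
For every $w\in\A^S$ and $|\lambda|\le\lambda_0:=1/(1000W)$,
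\begin{equation}\label{eq:mgf}
\log\E\,\e^{\lambda Y_n(w)}\le2400\,\lambda^2Wm\,\pi(w).
\end{equation}
Consequently, for $x>0$ and $0<q\le1$,
\begin{align}
\P\big(|\hat\pi(w)-\pi(w)|>x\big)&\le2\exp\Big(-\frac{c\,\Gamma m\,r\,x^2}{\pi(w)+x}\Big),\label{eq:single}\\
\P\Big(\sup_{w:\,\pi(w)\le q}|\hat\pi(w)-\pi(w)|>x\Big)&\le\frac Cq\exp\Big(-\frac{c\,\Gamma m\,r\,x^2}{q+x}\Big).\label{eq:union}
\end{align}
\end{prop}

\begin{proof}
Let $\psi_k(\lambda)=\log\E\,\e^{\lambda\bar F_k}$, so that $\psi_0=0$. Let $Q$ be the smallest constant such that $\psi_k(\lambda)\le Q\lambda^2Wm\alpha_k$ for all $k\le K$ and $|\lambda|\le\lambda_0$. It is finite by Hoeffding's lemma. We shall show that $Q\le\frac23Q+792$.

Fix $k\ge1$. Let $l<k$ be the largest index with $\alpha_l\ge16\alpha_k$, or $l=0$ if there is none. Put $\theta=\alpha_k/\alpha_l$. Then $\alpha_{l+1}\le16\alpha_k$, and either $\theta\le1/16$ or $l=0$.

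Apply Lemma \ref{lem:adapted}(a) to $Y_t(w_{S_k})-\theta Y_t(w_{S_l})$, where the second term is zero if $l=0$. Here $B_t\le2W$. Within a window the two martingales cancel on the first $l$ sites, after which the second one is constant. So the variation contributed by a window is $0$ outside $A_l$, is $\theta$ on $A_l\setminus A_{l+1}$, and is at most $2$ on $A_{l+1}$. This gives
\[
V\le\theta F_l+2F_{l+1}\le\theta\bar F_l+2\bar F_{l+1}+33\,m\alpha_k .
\]
For $|\lambda|\le\lambda_0$, let $\xi=\lambda(\bar F_k-\theta\bar F_l)-24\lambda^2WV$. The lemma, with parameter $3\lambda$, says that $\E\,\e^{3\xi}\le1$. Moreover,
\[
\lambda\bar F_k\le\xi+(\lambda+24\lambda^2W)\,\theta\bar F_l+48\lambda^2W\bar F_{l+1}+792\,\lambda^2Wm\alpha_k .
\]
H\"older's inequality with three equal exponents yields
\[
\psi_k(\lambda)\le\tfrac13\psi_l\big(3\theta(\lambda+24\lambda^2W)\big)+\tfrac13\psi_{l+1}\big(144\lambda^2W\big)+792\,\lambda^2Wm\alpha_k .
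\]
The first term vanishes if $l=0$. Otherwise its argument has modulus at most $4\theta|\lambda|\le\lambda_0$, and $16\theta^2\alpha_l\le\alpha_k$. The argument of the second term is at most $|\lambda|/4$, and $\alpha_{l+1}/16\le\alpha_k$. So each of these two terms is at most $\frac13Q\lambda^2Wm\alpha_k$. Hence $Q\le\frac23Q+792$, which proves \eqref{eq:mgf}.

Now let $\pi(w)\le q$, and put $\lambda=x/(4800W(q+x))$ and $z=\lambda mx$. The right side of \eqref{eq:mgf} equals $\frac z2\cdot\frac{\pi(w)}{q+x}$. With $q=\pi(w)$, Chernoff's bound gives \eqref{eq:single}. For general $q$, convexity of the exponential gives
\[
\E\cosh(\lambda Y_n(w))-1\le\frac{\pi(w)}{q}\,\e^{z/2}.
\]
By Markov's inequality and summation over $w$, the left side of \eqref{eq:union} is at most $q^{-1}\e^{z/2}/(\cosh z-1)$. This is at most $Cq^{-1}\e^{-z/2}$ for $z\ge1$. For $z<1$, \eqref{eq:union} is trivial.
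\end{proof}

With $q=r$, inequality \eqref{eq:union} gives Theorem \ref{thm:DKW} up to a prefactor $1/r$. To remove it, we use the fact that few windows at a time can match a pattern past one of its rare symbols.

\begin{prop}\label{prop:fourth}
If $\kappa\le r^{-5/4}$, then
\[
\sum_{w\ne o^S}\E\,Y_n(w)^4\le C\big(\tau^2m^2r^{1/4}+\tau^3m\,r^{-3/2}\big).
\]
\end{prop}

\begin{proof}
\emph{Step 1: a better bound on $B_t$.} Put
\[
W_1=\tau r^{-1/4},\qquad\Lambda(z)=\sum_{j\in\Z}h_S(j)\1\{X_{z-j}\ne o\}.
\]
Then $\tau\le W_1$ and $\E\Lambda(z)=\rho\tau\kappa\le W_1$. Let $w\ne o^S$, and choose $s\in S$ with $w_s\ne o$. In \eqref{eq:envelope}, the terms with $t-i\le s$ sum to at most $2W_1$, by Lemma \ref{lem:influence}(b). A term with $j=t-i>s$ is at most $h_S(j)\1\{X_{s+i}\ne o\}$. Therefore
\[
B_t\le2W_1+\Lambda(t+s).
\]
Let $O_i$ be the event that $\Lambda(z)>4W_1$ for some $z\in S+S+i$. It does not depend on $w$. Outside $O_i$ we have $B_t\le6W_1$ for all $t\in S+i$. These are the only times at which window $i$ contributes to $Z_t$.

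\emph{Step 2: the event $O_i$ is rare.} By Lemma \ref{lem:geometry}(a), $|\Lambda(z+1)-\Lambda(z)|\le\kappa$. So on $O_0$, the set $S+S+\llbracket0,\lfloor\tau\rfloor\rrbracket$ contains at least $\tau/\kappa$ points $z$ with $\Lambda(z)>3W_1$. By Lemma \ref{lem:geometry}(b), this set has at most $28\kappa^2\tau$ points. Lemma \ref{lem:linear}, applied to finite partial sums, gives $\P(\Lambda(z)>3W_1)\le\exp(-r^{-1/4}/64)$. By stationarity and Markov's inequality,
\begin{equation}\label{eq:overload}
\P(O_i)\le28\,\kappa^3\exp(-r^{-1/4}/64)\le Cr^5 .
\end{equation}

\emph{Step 3: the main term.} Let $M_i^*(w)=(\max_jM_j)\circ T^i$ and $F^*(w)=\sum_{i=0}^{m-1}M_i^*(w)$. Window $i$ has variation at most $2M_i^*(w)$. Hence $V\le2F^*(w)$ and
\[
\sum_t|Z_t|B_t^2\le2\sum_{i=0}^{m-1}M_i^*(w)\big(36W_1^2+W^2\1_{O_i}\big).
\]
Lemma \ref{lem:adapted}(b) gives
\begin{equation}\label{eq:twoterms}
\E\,Y_n(w)^4\le CW_1^2\,\E F^*(w)^2+CW^2\sum_{i,i'=0}^{m-1}\E\big[\1_{O_i}M_i^*(w)M_{i'}^*(w)\big].
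\end{equation}
Write $\pi=\pi(w)$. We have
\[
F^*(w)=m\pi+\pi\sum_{k=1}^K(\alpha_k^{-1}-\alpha_{k-1}^{-1})F_k .
\]
Its mean is $m\pi\big(1+\sum_k(1-\alpha_k/\alpha_{k-1})\big)\le m\pi\log(\e/\pi)$. Applying \eqref{eq:mgf} to the prefixes of $w$ shows that $\Var F_k\le CWm\alpha_k$. Also $(\alpha_k^{-1}-\alpha_{k-1}^{-1})\sqrt{\alpha_k}\le2(\alpha_k^{-1/2}-\alpha_{k-1}^{-1/2})$. By the triangle inequality in $L^2$, it follows that $\Var F^*(w)\le CWm\pi$. Since $\pi(w)\le r$ for $w\ne o^S$,
\[
\sum_{w\ne o^S}\E F^*(w)^2\le C\big(m^2r^{3/4}+Wm\big).
\]
After multiplication by $W_1^2$, this is the announced bound.

\emph{Step 4: the error term.} Let $\Xi=\sum_wM_0^*(w)^2$. We claim that $\E\,\Xi^2\le32$. This is an instance of the energy inequality for increasing processes \cite{Gar}, whose short proof we include. Put $\Xi_{-1}=0$ and
\[
\Xi_k=\sum_w\max_{0\le l\le k}\P(X_S=w\,|\,X_{S_l})^2,\qquad0\le k\le K,
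\]
so that $\Xi_K=\Xi$. We have $\Xi-\Xi_{k-1}\le\sum_w\max_{l\ge k}\P(X_S=w|X_{S_l})^2$. By the conditional form of Doob's inequality,
\[
\E[\Xi-\Xi_{k-1}\,|\,X_{S_k}]\le4\sum_w\P(X_S=w\,|\,X_{S_k})=4 .
\]
Since $\Xi^2\le2\sum_k(\Xi_k-\Xi_{k-1})(\Xi-\Xi_{k-1})$, we get $\E\,\Xi^2\le8\,\E\,\Xi\le32$.

By the Cauchy-Schwarz inequality and stationarity,
\[
\sum_w\E\big[\1_{O_i}M_i^*(w)M_{i'}^*(w)\big]\le\E\Big[\1_{O_i}\sqrt{(\Xi\circ T^i)(\Xi\circ T^{i'})}\Big]\le\sqrt{32\,\P(O_i)} .
\]
By \eqref{eq:overload}, the last term of \eqref{eq:twoterms}, summed over $w$, is at most $CW^2m^2r^{5/2}\le C\tau^2m^2r^{1/2}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DKW}]
Let $P$ be the probability to be bounded, and put $\mathcal E=\Gamma mx(x\wedge r)$. We may assume $\mathcal E\ge1$. By \eqref{eq:nonconstant} and \eqref{eq:union} with $q=r$, we have $P\le Cr^{-1}\e^{-c\mathcal E}$. It suffices to show that
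\begin{equation}\label{eq:poly}
P\le Cr^{1/4},
\end{equation}
because then $P\le(Cr^{1/4})^{4/5}(Cr^{-1}\e^{-c\mathcal E})^{1/5}\le C\e^{-c\mathcal E/5}$.

Suppose first that $\kappa\le r^{-5/4}$. We have $\Gamma mx^2\ge1$ and $\Gamma mx\ge1/r$. Proposition \ref{prop:fourth} and Markov's inequality give
\begin{equation}\label{eq:smallcap}
\P\Big(\sup_{w\ne o^S}|\hat\pi(w)-\pi(w)|>\frac x2\Big)\le\frac{Cr^{1/4}}{(\Gamma mx^2)^2}+\frac{Cr^{-3/2}}{(\Gamma mx^2)(\Gamma mx)^2}\le Cr^{1/4}.
\end{equation}

Suppose now that $\kappa>r^{-5/4}$. Since $\kappa\le K$, this forces $r=\rho$. To prove \eqref{eq:poly} we may assume that $r$ is below a small universal constant. Let $k$ be the largest index with $\kappa_k\le r^{-5/4}$. Then $k\ge\kappa_k>r^{-5/4}-1\ge1/r$. So $S_k$ has the same parameter $r$ as $S$, and \eqref{eq:smallcap} applies to $S_k$ with the same $m$. By \eqref{eq:capbound}, every pattern on $S_k$, and hence on $S$, has probability at most
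\[
2\exp\big(-(r^{-1/4}-1)/64\big)\le r^3\le r^2/2 .
\]

If $x\le r^2$, then \eqref{eq:union} with $q=r^2$ gives $P\le Cr^{-2}\e^{-c/r}\le Cr^{1/4}$.

If $x>r^2$, then $|\hat\pi(w)-\pi(w)|>x$ forces $\hat\pi(w)>x$. The prefix $w_{S_k}$ then has empirical frequency greater than $x$ and probability at most $x/2$. By \eqref{eq:smallcap}, this happens for some prefix other than $o^{S_k}$ with probability at most $Cr^{1/4}$. By Markov's inequality, it happens for $o^{S_k}$ with probability at most $r^3/x\le r$. This proves \eqref{eq:poly} and the theorem.
\end{proof}

\end{document}
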